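# A short proof of the variational formula for reconstructing nonlinearly encrypted signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal on a high-dimensional sphere is encrypted by an isotropic Gaussian map, corrupted by Gaussian noise, and reconstructed by least squares. Using the replica trick and the Parisi Ansatz, Fyodorov expressed the limiting overlap between the signal and its estimator through a min–max problem. We prove this formula for a general covariance. A computation with three samples from a Gibbs measure gives the cost of adding one equation to the system. One bound then follows from a tangent-line inequality. The other follows by exchanging the nonlinear equations for $n-1$ homogeneous linear equations in $n$ unknowns, which always have a solution on the sphere.

## 1 Introduction

Let $\mathbf s\in\mathbb R^N$ be a signal of strength $R>0$, so that $|\mathbf s|^2=NR^2$. The recipient observes
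$$\mathbf z=V(\mathbf s)+\mathbf b\in\mathbb R^M,\qquad \mathbf b\sim\mathcal N(0,\sigma^2\mathbf 1_M).$$
The components of the key $V$ are centred Gaussian fields on the sphere of radius $R\sqrt N$, independent of each other and of $\mathbf b$, with
$$\mathbb E\,V_k(\mathbf x)V_k(\mathbf x')=\Phi\Big(\frac{(\mathbf x,\mathbf x')}N\Big),\qquad \Phi(u)=\sum_{l\ge1}c_lu^l,\quad c_l\ge0,\quad \Phi'(R^2)<\infty .$$
The estimator $\hat{\mathbf x}$ is any measurable minimizer of $|\mathbf z-V(\mathbf x)|^2$ on that sphere. Its quality is measured by $p_N=(\hat{\mathbf x},\mathbf s)/(NR^2)$. We let $N\to\infty$ with $M/N\to\mu$.

The main result of [1], its Proposition 1, gives the limit of $\mathbb E\,p_N$ within the Parisi scheme of the replica trick. We know of no earlier rigorous proof. The landscape of the linear problem was studied in [2]. For nonlinear equations, Montanari and Subag [3] determined the cost reached by Lipschitz algorithms, which may exceed the minimum.

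The nearest rigorous variational formulas concern the spherical perceptron, whose patterns act linearly [4], and non-convex Gaussian spin glasses [5]; see also [6]. The proof in [5] combines a Hamilton–Jacobi bound, which rests on ultrametricity and synchronization, with a cavity computation on the sphere. The proof below needs none of these tools.

### 1.1 Main results

Let $|t|\le R$, $0\le Q\le R^2-t^2$ and $v>0$, and let $w:[R^2-Q,R^2]\to[0,\infty)$ be non-decreasing. Put
$$\mathcal A(u)=v+\int_u^{R^2}w,\qquad \mathcal B(u)=1+v\Phi'(R^2)+\int_u^{R^2}w\,\Phi' .$$
The functional of [1] is
$$\begin{aligned}\mathcal E[w;Q,v,t]={}&\mu\left[\frac{\sigma^2+\Phi(R^2)-2\Phi(Rt)+\Phi(R^2-Q)}{\mathcal B(R^2-Q)}+\int_{R^2-Q}^{R^2}\frac{\Phi'(u)\,du}{\mathcal B(u)}\right]\\&-\left[\frac{R^2-t^2-Q}{\mathcal A(R^2-Q)}+\int_{R^2-Q}^{R^2}\frac{du}{\mathcal A(u)}\right].\end{aligned}\tag{1}$$
Define $e(t)=\sup_{w,Q,v}\mathcal E[w;Q,v,t]$.

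**Proposition 1.** *Let $\mu>0$ and $\sigma\ge0$. The function $e$ is continuous on $[-R,R]$, and the distance from $Rp_N$ to the set of its minimizers tends to zero in probability. In particular, when the min–max problem selects a single value $t$,*
$$p_\infty:=\lim_{N\to\infty}\mathbb E\,p_N=\frac tR .$$

We deduce this from a formula for the minimal cost without a signal. Let $\xi(q)=\sum_{l\ge0}\xi_lq^l$ with $\xi_l\ge0$ and $\xi'(1)<\infty$. A *$\xi$-field* is a centred Gaussian field on the unit sphere of $\mathbb R^n$ with covariance $\xi((x,x'))$. For $v\ge0$ and non-decreasing $w:[0,1]\to[0,\infty)$, set
$$A(q)=v+\int_q^1w,\qquad B(q)=1+v\xi'(1)+\int_q^1w\,\xi',$$
$$P_\xi(w,v)=\frac{\xi(0)}{B(0)}+\int_0^1\frac{\xi'(q)\,dq}{B(q)}\in[0,\xi(1)],\qquad I(w,v)=\int_0^1\frac{dq}{A(q)} .$$

**Proposition 2.** *If $F=(F_1,\dots,F_M)$ consists of independent $\xi$-fields and $M/n\to\mu$, then*
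$$\lim_{n\to\infty}\frac1n\,\mathbb E\min_{|x|=1}|F(x)|^2=\sup_{v>0,\;w}\big[\mu P_\xi(w,v)-I(w,v)\big].\tag{2}$$

#### 1.1.1 Relation to the statements in [1]

Proposition 1 of [1] lists the range of $Q$ as $[0,R^2]$. The functional is derived there under the condition $q_0=R^2-t^2-Q\ge0$ (see its Proposition 2.1), and this is the range we use. Admitting $v=0$ as a limiting value does not change the supremum.

A second proposition in [1] goes on to solve the stationarity equations of (1) within two Ansätze. We make no claim about that further step, and it cannot hold for every $\Phi$. Take $\Phi(u)=u^3$, $R=1$ and $\mu=\sigma^2=2$, for which it selects $t=0$ and $Q=0$. At the best $v$ for these values, the function $\epsilon\mapsto\mathcal E[w\equiv\epsilon;1,v,0]$ has derivative $5/(24v^2)>0$ at zero. So $Q=0$ is not optimal.

#### 1.1.2 Remarks on the method

A weak hierarchical field assigns to any system an order parameter $w$, such that one more equation of covariance $\xi$ costs about $P_\xi(w,0)$. The term $I$, which usually arises as the entropy of the sphere, is a cost of the same kind. For the linear covariance $\xi(q)=q/v$,
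$$P_{q/v}(w,0)=I(w,v).\tag{3}$$
Thus $\mu P_\xi-I$ is the rate at which the cost changes when linear equations are exchanged for nonlinear ones. We therefore never change the dimension, and never show that $w$ is a stationary point.

Several ingredients are borrowed. The hierarchical field is due to Guerra [7]. Concentration of the overlap given the branching level was proved by Mourrat [8], using Panchenko's synchronization; related recent results are [9] and [10, Appendix A.3]. Our Lemma 1 is a statement of this kind. Its proof starts from the argument of Ghirlanda and Guerra [11] and finishes with a martingale estimate. Adding constraints one at a time goes back to Mézard [12], and interpolating their Poisson numbers to Franz and Leone [13]. The Lagrange multiplier in Section 3.2 is used as in Talagrand [14]. We have not seen the exchange with linear equations elsewhere.

The only results we quote are textbook facts about Ruelle cascades and Gaussian processes. They are stated in Section 2.1 and the appendices.

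## 2 Statistical mechanics in a hierarchical field

### 2.1 General setting

Fix a finite set $S$ of unit vectors in $\mathbb R^n$, a deterministic energy $H:S\to\mathbb R$, and an integer $K\ge2$. Put $\eta=1/(K+1)$ and $\zeta_l=l\eta$. For $h\in[0,\infty)^K$ and independent standard Gaussian vectors $g_1,\dots,g_K\in\mathbb R^n$, define
$$X_K=\log\sum_{x\in S}\exp\Big(-\tfrac12H(x)+\sum_{l=1}^K\sqrt{h_l}\,(g_l,x)\Big),\qquad X_{l-1}=\frac1{\zeta_l}\log\mathbb E_{g_l}e^{\zeta_lX_l}.\tag{4}$$
Write $X(H,h)$ for the number $X_0$.

Let $\nu$ be the Ruelle cascade with parameters $\zeta_1,\dots,\zeta_K$. It is a random probability measure on the leaves $\alpha\in\mathbb N^K$ of a tree. For leaves $\alpha^i,\alpha^j$, let $\tau_{ij}\in\{0,\dots,K\}$ be the depth of their last common ancestor. Give each non-root vertex an independent standard Gaussian mark, and let $X_K(\alpha)$ be $X_K$ evaluated at the marks on the path to $\alpha$. We use two standard properties (Appendix A).

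**(C1)** For independent samples from $\nu$, after averaging over $\nu$,
$$\mathbb P(\tau_{12}=l)=\eta,\qquad \mathbb P(\tau_{12}=j,\ \tau_{13}=l)=\tfrac12\big(\eta^2+\eta\mathbf 1_{j=l}\big).$$

**(C2)** For any function $X_K$ for which the recursion is finite, $\mathbb E\log\sum_\alpha\nu_\alpha e^{X_K(\alpha)}=X_0$. After a relabelling of the tree, the normalized weights $\nu_\alpha e^{X_K(\alpha)}$ have the law of $\nu$ and are independent of the marks. The relabelled marks are drawn from the root downwards, independently for different children, with density $e^{\zeta_l(X_l-X_{l-1})}$ relative to the Gaussian law.

Let $\langle\cdot\rangle$ denote the Gibbs average over independent pairs $(x^i,\alpha^i)$. The weight of $(x,\alpha)$ is $\nu_\alpha$ times the exponential in (4), evaluated along the path to $\alpha$.

By (C2), under $\mathbb E\langle\cdot\rangle$ a sample is generated sequentially as $g_1,\dots,g_K,x$. Given the $\tau_{ij}$, *all samples follow this same law, share their marks until their paths separate, and continue independently afterwards.* Under this law define
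$$m_l=\mathbb E[x\mid g_1,\dots,g_l],\qquad r_l=\mathbb E|m_l|^2=\mathbb E\big[(x^1,x^2)\mid\tau_{12}=l\big].$$
Since $(m_l)$ is a martingale, $0\le r_0\le\dots\le r_K\le1$ and $\mathbb E|m_l-m_{l-1}|^2=r_l-r_{l-1}$.

Let $L_l=(g_l,x)/\sqrt{h_l}$, evaluated on the first sample. For a function $\phi$ of $(x^1,x^2,\tau_{12})$, Gaussian integration by parts gives
$$\mathbb E\langle\phi L_l\rangle=\mathbb E\big\langle\phi\,\big[1+(x^1,x^2)\mathbf 1_{\tau_{12}\ge l}-2(x^1,x^3)\mathbf 1_{\tau_{13}\ge l}\big]\big\rangle .\tag{5}$$
In particular,
$$2\,\partial_{h_l}X=\mathbb E\langle L_l\rangle=1-\eta\sum_{j\ge l}r_j\in[0,1].\tag{6}$$

Put $\rho_0=0$, $\rho_K=1$, and $\rho_l=r_l$ for $0<l<K$. The order parameter of $(H,h)$ is the step function
$$w_\rho(q)=\eta\,\#\{0\le j<K:\rho_j\le q\},$$
which equals $\zeta_l$ on $[\rho_{l-1},\rho_l)$.

Finally, let $\omega$ be uniform on $[D,2D]^K$, where $D=\eta^{-8}$. We shall work at the field $h+\omega$. By (6), this increases $X$ by at most $KD$, whatever the dimension.

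### 2.2 The branching level determines the overlap

**Lemma 1.** *For all $n,S,H,h$, with $\langle\cdot\rangle$ and $\rho$ taken at the field $h+\omega$,*
$$\mathbb E_\omega\mathbb E\big\langle\big((x^1,x^2)-\rho_{\tau_{12}}\big)^2\big\rangle\le25\eta .$$

**Proof.** *Step 1: the $L_l$ are nearly constant.* Let primes denote derivatives in $\sqrt{h_l}$. By (4), $X_j'=\mathbb E[(g_l,x)\mid g_1,\dots,g_j]$, and $X_K''$ is the variance of $(g_l,x)$ given all $K$ marks. Moreover, conditionally on $g_1,\dots,g_{j-1}$,
$$X_{j-1}''=\mathbb E X_j''+\zeta_j\operatorname{Var}X_j' .$$
Since $\zeta_j\ge\eta$, the law of total variance gives $X_0''\ge\eta\,h_l\operatorname{Var}L_l$. Equivalently,
$$\eta\operatorname{Var}L_l\le\frac{2\,\partial_{h_l}X}{h_l}+4\,\partial_{h_l}^2X .$$
At the field $h+\omega$, the average of the right side over $\omega_l$ is at most $3/D$, by (6). Hence $\delta=(\sum_l\operatorname{Var}L_l)^{1/2}$ satisfies
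$$\mathbb E_\omega\delta\le\sqrt3\,\eta^3.\tag{7}$$

*Step 2: an identity for three samples.* Fix $\omega$ and $0<l<K$. Put
$$\Delta_{ij}=(x^i,x^j)-r_{\tau_{ij}},\qquad\Gamma_l=\mathbb E[\Delta_{12}^2\mid\tau_{12}=l].$$
The function $\phi=\Delta_{12}\mathbf 1_{\tau_{12}=j}$ has second moment at most one. It has mean zero given $\tau_{12}$ and $\tau_{13}$. Subtract (5) for $l+1$ from (5) for $l$, and apply Cauchy–Schwarz to the left side. This gives
$$\Big|\eta\,\Gamma_l\mathbf 1_{j=l}-2\,\mathbb E\big\langle\Delta_{12}\Delta_{13}\mathbf 1_{\tau_{12}=j,\ \tau_{13}=l}\big\rangle\Big|\le2\delta.\tag{8}$$

*Step 3: take $j=l-1$.* On the event in (8), given the first sample and its marks, $x^2$ and $x^3$ are independent with means $m_{l-1}$ and $m_l$. By (C1), inequality (8) therefore reads $|\operatorname{Cov}((x,m_{l-1}),(x,m_l))|\le2\delta/\eta^2$. Since $|x|=1$,
$$\operatorname{Var}(x,m_l)\le\operatorname{Var}(x,m_l-m_{l-1})+\frac{4\delta}{\eta^2}\le r_l-r_{l-1}+\frac{4\delta}{\eta^2}.\tag{9}$$

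*Step 4: take $j=l$.* The event $\{\tau_{12}=\tau_{13}=l\}$ splits into two parts, whose probabilities follow from (C1).

- The part $\{\tau_{12}=l,\ \tau_{23}>l\}$ has probability $(K-l)\eta^2/2$. On it, the conditional mean of $\Delta_{12}\Delta_{13}$ is at most $\Gamma_l$, by Cauchy–Schwarz.
- The part where all three paths separate at depth $l$ has probability $(l+2)\eta^2/2$. On it, the conditional mean equals $\operatorname{Var}(x,m_l)$, by the argument of Step 3.

Dividing (8) by $\eta^2$ now gives
$$(K+1)\Gamma_l\le(K-l)\Gamma_l+(l+2)\operatorname{Var}(x,m_l)+2\delta/\eta^2 .$$
Together with (9), this implies $\Gamma_l\le2(r_l-r_{l-1})+10\delta/\eta^2$.

Multiply by $\eta$ and sum over $0<l<K$; the differences telescope. The levels $0$ and $K$ contribute at most $\eta$ and $4\eta$ to the mean square in the lemma. The total is at most $7\eta+10\delta/\eta^2$, and (7) completes the proof. ∎

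### 2.3 The cost of one equation

We shall use the following Gaussian integral twice. For a standard normal $g$, $c\ge0$, and real $b\neq0$ with $1+\zeta c/b>0$,
$$\frac1\zeta\log\mathbb E\exp\Big(-\frac{\zeta(y+\sqrt c\,g)^2}{2b}\Big)=-\frac{y^2}{2(b+\zeta c)}-\frac1{2\zeta}\log\frac{b+\zeta c}b.\tag{10}$$

**Lemma 2.** *Let $Z$ be a $\xi$-field. There are numbers $\varepsilon_K\to0$, depending only on $K$ and $\xi$, such that for all $n,S,H,h$,*
$$\mathbb E_\omega\Big|\,2X(H,h+\omega)-2\,\mathbb E_ZX(H+Z^2,h+\omega)-P_\xi(w_\rho,0)\Big|\le\varepsilon_K .$$
*Here $w_\rho$ is the order parameter of $(H,h+\omega)$, which does not depend on $\xi$.*

**Proof.** By (C2), the first two terms add up to $-2\mathbb E\log\langle e^{-Z(x)^2/2}\rangle$.

Let $Y(\alpha)$ be an independent centred Gaussian field on the leaves with covariance $\xi(\rho_{\tau_{12}})$. It is a sum of independent increments along the path to $\alpha$. Their variances are $\xi(0)$ at the root and $\xi(\rho_l)-\xi(\rho_{l-1})$ at depth $l$.

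By (C2), the Gibbs marginal of $\alpha$ is a cascade. So $\mathbb E\log\langle e^{-Y^2/2}\rangle$ is obtained by running the recursion from $-Y^2/2$ and averaging over the root increment. Let $B$ correspond to $(w_\rho,0)$. Step $l$ of the recursion is (10) with $b=B(\rho_l)$ and $b+\zeta_lc=B(\rho_{l-1})$. Hence
$$-2\mathbb E\log\langle e^{-Y^2/2}\rangle=\frac{\xi(0)}{B(0)}+\sum_{l=1}^K\frac1{\zeta_l}\log\frac{B(\rho_{l-1})}{B(\rho_l)}=P_\xi(w_\rho,0).$$

To compare $Z$ with $Y$, put $Z_\theta=\sqrt\theta\,Z(x)+\sqrt{1-\theta}\,Y(\alpha)$. Let $\langle\cdot\rangle_\theta$ be the Gibbs average reweighted by $e^{-Z_\theta^2/2}$. Both fields have variance $\xi(1)$, so integration by parts leaves one term:
$$-2\frac d{d\theta}\mathbb E\log\langle e^{-Z_\theta^2/2}\rangle=\mathbb E\Big\langle Z_\theta(x^1,\alpha^1)\,Z_\theta(x^2,\alpha^2)\big[\xi((x^1,x^2))-\xi(\rho_{\tau_{12}})\big]\Big\rangle_\theta .$$
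Let $W=\langle Z_\theta^2\rangle$, so that $\mathbb EW^2\le3\xi(1)^2$. We split the expectation at a level $\Lambda>0$.

- On $\{W\le\Lambda\}$, Jensen's inequality gives $\langle e^{-Z_\theta^2/2}\rangle\ge e^{-\Lambda/2}$. The reweighting therefore has density at most $e^\Lambda$ for two samples. After averaging over $\omega$, Lemma 1 bounds this part in absolute value by $5e^\Lambda\xi(1)\xi'(1)\sqrt\eta$.
- On $\{W>\Lambda\}$, we use $\langle Z_\theta^2\rangle_\theta\le W$, which holds because the weight decreases in $Z_\theta^2$. This part is at most $2\xi(1)\,\mathbb E[W;W>\Lambda]\le6\xi(1)^3/\Lambda$ in absolute value.

With $e^\Lambda=\eta^{-1/4}$, both bounds tend to zero as $K\to\infty$. ∎

## 3 Derivation of the variational formula

Fix $v>0$ and finite sets $S=S_n$ of unit vectors. Let $F_1,F_2,\dots$ be $\xi$-fields, and let $\tilde F_i(x)=(a_i,x)/\sqrt v$ with standard Gaussian vectors $a_i$. All these are independent. Define
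$$H_{k,k'}=\sum_{i\le k}F_i^2+\sum_{i\le k'}\tilde F_i^2,\qquad f(k,k',h)=-2\,\mathbb E\,X(H_{k,k'},h+\omega).$$
By (4) and (6),
$$\mathbb E\min_SH_{k,k'}-2\log|S|-2KD\le f(k,k',0)\le\mathbb E\min_SH_{k,k'}.\tag{11}$$

Apply Lemma 2 conditionally on $H_{k,k'}$, once for each kind of equation. Use (3), and let $\varepsilon_K$ be the larger of the two errors. Then
$$\begin{aligned}\big|f(k+1,k',h)-f(k,k',h)-\mathbb EP_\xi(w_\rho,0)\big|&\le\varepsilon_K,\\ \big|f(k,k'+1,h)-f(k,k',h)-\mathbb EI(w_\rho,v)\big|&\le\varepsilon_K,\end{aligned}\tag{12}$$
with *the same* random $w_\rho$ in both lines.

These increments are bounded uniformly in $n$. So replacing a count of order $n$ by a Poisson variable with that mean changes the mean of $f$ by $O(\sqrt n)$. Recall also that $\frac d{d\lambda}\mathbb E\,u(k)=\mathbb E[u(k+1)-u(k)]$ when $k$ is Poisson with mean $\lambda$.

### 3.1 Upper bound: exchange with linear equations

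Let $\varphi(\theta)=\mathbb Ef(k,k',0)$, where $k$ and $k'$ are independent Poisson variables with means $\theta M$ and $(1-\theta)n$. By (12),
$$\varphi'(\theta)\le\sup_w\big[MP_\xi(w,0)-nI(w,v)\big]+(M+n)\varepsilon_K .$$
Up to $O(\sqrt n)$, we have $\varphi(1)=f(M,0,0)$ and $\varphi(0)=f(0,n-1,0)$. Integrate over $\theta\in[0,1]$, use (11), and let $n\to\infty$ and then $K\to\infty$. Writing $\tilde F=(\tilde F_1,\dots,\tilde F_{n-1})$, we obtain
$$\limsup_{n\to\infty}\frac1n\Big[\mathbb E\min_S|F|^2-\mathbb E\min_S|\tilde F|^2-2\log|S|\Big]\le\sup_w\big[\mu P_\xi(w,0)-I(w,v)\big].\tag{13}$$

### 3.2 Lower bound: exchange with an external field

Fix $0=q_0\le\dots\le q_K=1$, and let $\bar w=\zeta_l$ on $[q_{l-1},q_l)$. Let $A$ and $B$ correspond to $(\bar w,v)$. The function
$$G(q)=\xi'(q)\Big[\frac{\xi(0)}{B(0)^2}+\int_0^q\frac{\xi'}{B^2}\Big]$$
is non-negative and non-decreasing. Define $d_l\ge0$ by $d_1+\dots+d_l=G(q_l)$, and put
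$$C_l=v+1-\eta\sum_{j\ge l}q_j=A(q_l)+\zeta_lq_l=A(q_{l-1})+\zeta_lq_{l-1}.$$

*The tangent inequality.* Let $B_\rho$ correspond to $(w_\rho,0)$. Insert $1/B_\rho\ge1/B-(B_\rho-B)/B^2$ into the definition of $P_\xi$ and exchange the order of integration:
$$P_\xi(w_\rho,0)-P_\xi(\bar w,v)\ge vG(1)-\int_0^1(w_\rho-\bar w)\,G=vG(1)+\eta\sum_{j=1}^K\int_{q_j}^{\rho_j}G .$$
The $j$th integral is at least $G(q_j)(\rho_j-q_j)\ge G(q_j)(r_j-q_j)$. By (6), it follows that
$$P_\xi(w_\rho,0)\ge P_\xi(\bar w,v)+\sum_{l=1}^Kd_l\,\big(C_l-2\,\partial_{h_l}X\big).\tag{14}$$

*The interpolation.* Now let $\varphi(\theta)=\mathbb Ef(k,0,(1-\theta)Md)$, where $k$ is Poisson with mean $\theta M$. Differentiating the field gives $2M\sum_ld_l\,\mathbb E\,\partial_{h_l}X$, which cancels the last term of (14). Hence, by (12),
$$\varphi'(\theta)\ge M\Big[P_\xi(\bar w,v)+\sum_ld_lC_l-\varepsilon_K\Big].\tag{15}$$

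*The endpoint.* At $\theta=0$ there are no equations. We claim that for every $h\in[0,\infty)^K$,
$$2X(0,h)\le2\log|S|+\sum_lh_lC_l+nI(\bar w,v).\tag{16}$$
Set $\lambda_0=1/A(0)$ and $\lambda_l=\lambda_{l-1}+\zeta_lh_l/n$. With $y=\sum_l\sqrt{h_l}\,g_l$,
$$X_K\le\log|S|+|y|\le\log|S|+\frac{n\lambda_K}2+\frac{|y|^2}{2n\lambda_K}.$$
The recursion is monotone. Applying (10) in each coordinate, with $b=-n\lambda_l$ and $c=h_l$, gives
$$2X(0,h)\le2\log|S|+n\lambda_K+n\sum_l\frac1{\zeta_l}\log\frac{\lambda_l}{\lambda_{l-1}}.\tag{17}$$
With $u_l=\lambda_lA(q_l)$, the last two expressions for $C_l$ and the definition of $I$ give
$$\frac1n\sum_lh_lC_l=\lambda_K+\sum_l\frac{u_l-u_{l-1}}{\zeta_l},\qquad I(\bar w,v)=\sum_l\frac1{\zeta_l}\log\frac{A(q_{l-1})}{A(q_l)} .$$
Let $\psi_l=\log u_l-u_l+1\le0$, and note that $\psi_0=0$. The right side of (17) minus that of (16) is $n$ times
$$\sum_{l=1}^K\frac{\psi_l-\psi_{l-1}}{\zeta_l}=\frac{\psi_K}{\zeta_K}+\sum_{l=1}^{K-1}\psi_l\Big(\frac1{\zeta_l}-\frac1{\zeta_{l+1}}\Big)\le0 .$$
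This proves (16).

*Conclusion.* Integrate (15), and bound $\varphi(0)\ge-2X(0,Md)-2KD$ using (16). The terms containing $C_l$ cancel, and (11) gives
$$\mathbb E\min_S|F|^2\ge MP_\xi(\bar w,v)-nI(\bar w,v)-2\log|S|-M\varepsilon_K-O(\sqrt n).$$
Every non-decreasing $w$ with values in $[0,1]$ is within $\eta$ of some $\bar w$ almost everywhere. Letting $n\to\infty$ and then $K\to\infty$, we find that for all such $w$,
$$\liminf_{n\to\infty}\frac1n\Big[\mathbb E\min_S|F|^2+2\log|S|\Big]\ge\mu P_\xi(w,v)-I(w,v).\tag{18}$$

### 3.3 Zero temperature: proof of Proposition 2

The substitution $(\xi,w,v)\mapsto(\beta\xi,w/\beta,v/\beta)$ multiplies each of $|F|^2$, $|\tilde F|^2$, $P_\xi$ and $I$ by $\beta$. Hence (13) and (18) hold with $2\log|S|$ replaced by $(2/\beta)\log|S|$, and (18) then holds for all $w\le\beta$.

For $\beta\ge1$, take $S$ to be a $1/\beta$-net of the unit sphere with $|S|\le(3\beta)^n$. By Appendix B, the expected minima over $S$ and over the sphere differ by $O(n\beta^{-1/2})$, for both $F$ and $\tilde F$. The minimum of $|\tilde F|^2$ over the sphere is zero, because $n-1$ linear forms on $\mathbb R^n$ have a common non-zero root.

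Let $\beta\to\infty$. Then (18) gives the lower bound in (2). Since $B\ge1$, we also have
$$P_\xi(w,0)\le P_\xi(w,v)+v\,\xi(1)\xi'(1).$$
So (13) gives the upper bound in (2) up to $\mu v\,\xi(1)\xi'(1)$, and $v>0$ is arbitrary. ∎

### 3.4 Quality of the reconstruction: proof of Proposition 1

Let $e_N(t)$ be the minimum of $|\mathbf z-V(\mathbf x)|^2/N$ over the slice $(\mathbf x,\mathbf s)=NRt$ of the sphere. Then $Rp_N$ minimizes $e_N$. It therefore suffices to show that $e$ is continuous and that $e_N\to e$ uniformly, in probability.

The slice consists of the points $\mathbf x=(t/R)\mathbf s+\sqrt{N\ell}\,x$, where $\ell=R^2-t^2$ and $x$ is a unit vector orthogonal to $\mathbf s$. As functions of $x$, the residuals $z_k-V_k(\mathbf x)$ are independent $\xi_t$-fields in dimension $N-1$, with
$$\xi_t(q)=\sigma^2+\Phi(R^2)-2\Phi(Rt)+\Phi(t^2+\ell q).$$
All coefficients of $\xi_t$ are non-negative, the constant one being $\sigma^2+\sum_lc_l(R^l-t^l)^2$. So Proposition 2 applies.

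For $|t|<R$, substitute $u=t^2+\ell q$ and rename $\ell v$ as $v$. Then $B(q)=\mathcal B(u)$ and $\ell A(q)=\mathcal A(u)$, so $\mu P_{\xi_t}-I$ becomes (1) with $Q=\ell$. A smaller $Q$ corresponds to a function $w$ that vanishes below $R^2-Q$. The supremum in (2) is therefore $e(t)$. For $|t|=R$, both suprema equal $\mu\xi_t(0)$. Thus $\mathbb Ee_N(t)\to e(t)$ for every $t$.

The variable $\sqrt{Ne_N(t)}$ is a $\sqrt{\xi_t(1)}$-Lipschitz function of the standard Gaussian coefficients of the residual fields. By the Gaussian Poincaré inequality, its variance is at most $\xi_t(1)$. Hence $e_N(t)\to e(t)$ in probability.

Finally, rescale the whole sphere to unit radius. The slices $t=R\cos\vartheta$ and $t=R\cos\vartheta'$ are then within Hausdorff distance $|\vartheta-\vartheta'|$. Appendix B, applied to $\mathbf z-V$, gives
$$\mathbb E\sup_{|\vartheta-\vartheta'|\le\delta}\big|e_N(R\cos\vartheta)-e_N(R\cos\vartheta')\big|\le C\sqrt\delta ,$$
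with $C$ independent of $N$. So $e$ is continuous, and convergence on finite grids implies $\sup_t|e_N(t)-e(t)|\to0$ in probability. ∎

## Appendix A: Ruelle cascades

Each vertex of depth $l-1$ carries an independent Poisson process on $(0,\infty)$ with intensity $\zeta_lu^{-1-\zeta_l}du$. Its points, in decreasing order, are assigned to the children of that vertex. Let $U_\alpha$ be the product of the points along the path to $\alpha$. Put $U=\sum_\alpha U_\alpha$ and $\nu_\alpha=U_\alpha/U$.

We quote three facts from [15, Chapter 2]:

- $\mathbb E|\log U|<\infty$.
- $\mathbb P(\tau_{12}=l)=\zeta_{l+1}-\zeta_l$, where $\zeta_0=0$ and $\zeta_{K+1}=1$.
- Given $\tau_{12}$, the law of $\tau_{13}$ is the equal mixture of its unconditional law and the point mass at $\tau_{12}$.

The last two give (C1).

Property (C2) is the Bolthausen–Sznitman invariance [15, 16]. We recall its proof. At a vertex of depth $l-1$, condition on the marks along the path to it, and multiply the point of each child by $e^{X_l-X_{l-1}}$. By the Poisson marking and mapping theorems, the pairs (new point, mark) form a Poisson process with intensity
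$$\zeta_lu^{-1-\zeta_l}du\otimes e^{\zeta_l(X_l-X_{l-1})}\,\mathbb P(dg_l).$$
The second factor is a probability measure. So the new points have the original law and are independent of the marks, which have the stated density.

Proceed from the root downwards, re-sorting the children each time. Along a path, the multipliers telescope to $e^{X_K(\alpha)-X_0}$, which proves the invariance. It also gives
$$\log\sum_\alpha\nu_\alpha e^{X_K(\alpha)}=X_0+\log\tilde U-\log U,$$
where $\tilde U$ has the law of $U$. Taking expectations completes the proof of (C2).

## Appendix B: A continuity estimate

**Lemma 3.** *Let $F$ have $M\le Cn$ independent, identically distributed, centred Gaussian components on the unit sphere of $\mathbb R^n$. Suppose that $\mathbb EF_1(x)^2\le C$ and $\mathbb E(F_1(x)-F_1(x'))^2\le C|x-x'|^2$. Then, for $0<\delta\le2$,*
$$\mathbb E\sup_{|x-x'|\le\delta}\big||F(x)|^2-|F(x')|^2\big|\le C'n\sqrt\delta ,$$
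*where $C'$ depends only on $C$.*

A $\xi$-field meets the assumptions, because $2(\xi(1)-\xi((x,x')))\le\xi'(1)|x-x'|^2$.

**Proof.** Consider the process $(u,F(x))$, indexed by unit vectors $u\in\mathbb R^M$ and $x\in\mathbb R^n$. Its $L^2$ distance is at most $\sqrt C(|u-u'|+|x-x'|)$. Its covering numbers therefore satisfy $\mathcal N(\epsilon)\le(1+C'/\epsilon)^{M+n}$.

Dudley's inequality [17, Chapter 1] bounds the expected largest increment over $L^2$ distances at most $a$ by a universal constant times $\int_0^a\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon$. Hence $T=\sup_{|x-x'|\le\delta}|F(x)-F(x')|$ has mean at most $C'\sqrt{n\delta}$.

The Gaussian Poincaré inequality gives $\operatorname{Var}T\le C\delta^2$, so $\mathbb ET^2\le C'n\delta$. The case $\delta=2$ yields $\mathbb E\sup|F|^2\le C'n$. The supremum in the lemma is at most $2T\sup|F|$, and Cauchy–Schwarz finishes the proof. ∎
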